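# Nearly smallest confidence sets for the maximizers of intensity functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The times at which the intensity of a periodic Poisson process peaks may form one point, several points or a flat top. We ask whether a single confidence set for these times can be about as small, at every intensity, as the best valid set designed with full knowledge of that intensity. Validity is required in finite samples over a known Hölder ball of order $s$, in any dimension. Expected volumes are compared at the intensities that lie in a fixed smaller ball and are bounded away from zero. If all maximizers must be covered at once, the answer is yes, up to a factor 2 in volume and a constant factor in the observation time $n$, exactly when $s\le 2$. The optimal volume is then described by an explicit formula. For $s>2$, and for every $s$ if maximizers need only be covered one at a time, the factor required in the observation time has exact order $\log n$. For the busiest time windows of a given width, we obtain a set that needs no smoothness and is optimal up to constants at every intensity between fixed positive bounds.

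*MSC:* 62G15 (primary); 62C20; 62M30 (secondary)

*Keywords:* Intensity functions; Mode estimation; Confidence sets; Flat tops; Expected volume; Adaptation

## 1. Introduction

Arrivals at a harbor, accidents and service requests are commonly described by periodic Poisson processes, and planning often depends on when the intensity is largest. Futschik and Huang (2005) pointed out that this time need not be unique. They constructed confidence sets that remain asymptotically valid for Lipschitz intensities with several peaks or a flat top, and compared their sizes by simulation. Their work leaves open how small such a set can be. Worst-case analysis says nothing here, since at a constant intensity every valid set has expected length at least $1-\alpha$. The question has to be asked at each intensity separately.

Most of the theory for modes assumes a single peak. Arias-Castro et al. (2022) give adaptive estimation rates at peaks of power type. Doss and Wellner (2019) obtain intervals under log-concavity, and Paul and Kuchibhotla (2025) obtain finite-sample intervals under unimodality whose rates are optimal up to logarithms. Optimality at each individual function was established by Cai et al. (2023) for the unique minimizer of a univariate convex function. Ties are allowed in the literature on finitely many populations, which runs from Gupta (1965) to Hansen et al. (2011) and Zrnic and Fithian (2024). In that setting, Kim and Ramdas (2025) derive minimax separation rates over classes indexed by the number of close competitors. Takatsu and Kuchibhotla (2025) construct valid sets for general optimization problems by sample splitting. We know of no earlier confidence set for maximizers that is optimal at each function without a shape restriction.

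To fix the problem, fold the observed periods onto the circle, or more generally onto the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$. This gives a Poisson process $X$ with intensity $n\lambda$, where $n>0$ is the known observation time. Probabilities and expectations are written $P_{n,\lambda}$ and $E_{n,\lambda}$. We use $|\cdot|$ for the volume of a set and for the maximum norm of a vector. Put

$$g=\max\lambda-\lambda,\qquad G(\delta)=\{g\le\delta\},\qquad S=G(0).$$

For $s>0$ let $\ell=\lceil s\rceil-1$. The norm $\|f\|_s$ is the smallest common bound for the partial derivatives of $f$ of order at most $\ell$ and for the $(s-\ell)$-Hölder constants of those of order $\ell$. Let $H=\{f\ge0:\|f\|_s\le\beta\}$. The Lipschitz case is $s=1$.

Fix $\alpha\in(0,1/4]$. A possibly randomized set $C$ is called *honest* if

$$P_{n,\lambda}(S\subseteq C)\ge1-\alpha\quad\text{for all }\lambda\in H. \tag{1}$$

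It is called *pointwise honest* if

$$P_{n,\lambda}(t\in C)\ge1-\alpha\quad\text{for all }\lambda\in H\text{ and }t\in S. \tag{2}$$

Requirement (2) is a finite-sample form of the one used by Futschik and Huang. All events and sizes attached to $C$ are assumed measurable. Following Pratt (1961) and Cai et al. (2013), we take as benchmark

$$m_n(\lambda)=\inf\{E_{n,\lambda}|C|:\ C\text{ honest}\}.$$

The same infimum over pointwise honest sets is denoted by $m^p_n(\lambda)$, so that $m_n^p\le m_n$. The competitor in these infima may be built for the particular $\lambda$. It may know the position, height and shape of every peak, and it is subject to no invariance restriction.

Section 2 shows that for $s\le2$ one set matches $m_n(\lambda)$, up to constants, simultaneously at all intensities that satisfy condition (A2) below. Section 3 gives a corresponding result for the busiest windows of a given width, where no smoothness is needed. Section 4 shows that the result of Section 2 fails for $s>2$, that it fails for every $s$ under (2), and that the price in both cases is of order $\log n$. Examples are given in Section 5 and proofs in Section 6.

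Both constructions discard inferior points in stages. This idea is well established; see Futschik and Pflug (1995), Koltchinskii (2006), Romano and Shaikh (2010), and, for the optimization of smooth functions, Minsker (2013) and Wang et al. (2019). The lower bounds use second moments of sparse mixtures, as in Ingster and Suslina (2003). The additional step is to hide many *exactly tied* maximizers at once. Under (1) this forces even a tailored competitor to pay for multiplicity, and it is the reason why the benchmark can be reached.

## 2. The partitioning approach

Let $s\le2$ and $a=2d\beta$, and let $b$ be the smallest integer with $b^s\ge17$. Put

$$h_j=b^{-j},\qquad \eta_j=ah_j^s,\qquad z_j=nah_j^{2s+d}/2.$$

The cells of level $j$ are the half-open cubes of the regular grid with side $h_j$. For such a cell let $\hat\lambda(Q)=X(Q)/(nh_j^d)$.

Set $C_j=\mathbb T$ for $j\le0$. For $j\ge1$, let $C_j$ be the union of the cells $Q\subseteq C_{j-1}$ of level $j$ that satisfy

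$$\hat\lambda(Q)\ge\max_{Q'}\hat\lambda(Q')-5\eta_j,$$

where $Q'$ ranges over the cells of level $j$ in $C_{j-1}$. The error of step $j$ is bounded with the help of the set function

$$p_j(D)=2|D|\,h_j^{-d}e^{-z_j}.$$

The confidence set is $\hat C=C_{\hat J}$, where

$$\hat J=\max\Big\{J\ge0:\ \sum_{j=1}^Jp_j(C_{j-2})\le\alpha\Big\}. \tag{4}$$

Thus the partition is refined for as long as the number of surviving cells permits. No bandwidth is chosen and the sample is not split. The lag of two steps in (4) is what makes the data-dependent error bound valid.

The size of $\hat C$ is governed by the volume of the region near the top. Define

$$\delta_n(\lambda)=\max\Big\{\delta\in(0,1]:\ n\delta^{2+d/s}\le\log\big(e+|G(\delta)|\,\delta^{-d/s}\big)\Big\},\qquad v_n(\lambda)=|G(\delta_n(\lambda))|. \tag{5}$$

The maximum exists because $|G(\delta)|$ is nondecreasing and right-continuous. The left side of the inequality measures the information needed to raise one cell by $\delta$. The right side is essentially the logarithm of the number of cells within $\delta$ of the top.

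We use two assumptions.

(A1) $\beta\ge\beta_0$, where $\beta_0=\beta_0(s,d)\ge2$ is the constant of Lemma 3 if $s\le2$, and $\beta_0=2$ otherwise.

(A2) $\|\lambda\|_s\le1$ and $\lambda\ge1/4$.

Since only the product $n\lambda$ matters, the bound 1 in (A2) is a normalization. Assumption (A1) leaves room to perturb $\lambda$ inside $H$.

**Theorem 1.** *Let $0<s\le2$ and assume* (A1).

(i) *The set $\hat C$ is honest for every $n$.*

(ii) *For each $\varepsilon>0$ there is $A=A(\varepsilon,\alpha,\beta,s,d)$ such that, for all $n$ and all $\lambda$ satisfying* (A2),

$$(1-\alpha-\varepsilon)\,v_{An}(\lambda)\le m_n(\lambda)\le E_{n,\lambda}|\hat C|\le(1+\varepsilon)\,v_{n/A}(\lambda).$$

(iii) *There is $A=A(\alpha,\beta,s,d)$ such that, for all $n$ and all $\lambda$ satisfying* (A2),

$$E_{n,\lambda}|\hat C|\le2\,m_{n/A}(\lambda).$$

The theorem places no restriction on the number or the shape of the peaks, and $S$ may have positive volume or be fractal. Part (iii) also rules out superefficiency. No honest set that uses the fraction $1/A$ of the observation time has less than half the expected volume of $\hat C$, even at a single intensity satisfying (A2).

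## 3. The moving window approach

Futschik and Huang also consider the cells of a partition in which the expected count is largest. We treat the version in which the interval may start anywhere, which is the Poisson analogue of the modal interval of Chernoff (1964). Let $d=1$, fix a width $w$, and put

$$W_t=(t,t+w],\qquad M(t)=\int_{W_t}\lambda,\qquad \tilde G(\delta)=\{t:M(t)\ge\max M-\delta\}.$$

The target is $\tilde G(0)$. Honesty and pointwise honesty are defined as in (1) and (2), but over *all measurable* $\lambda$ with $0\le\lambda\le\beta$.

A set $D$ of starting times declares $\bigcup_{t\in D}W_t$ to be a possible peak period. We measure it by the time declared beyond one window,

$$\operatorname{exc}(D)=\Big|\bigcup_{t\in D}W_t\Big|-w,\qquad \operatorname{exc}(\emptyset)=0.$$

For a short interval $D$ this is just its length. Let $\tilde m_n(\lambda)$ and $\tilde m^p_n(\lambda)$ be the infima of $E_{n,\lambda}\operatorname{exc}(C)$ over honest and pointwise honest sets. Put

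$$V(\delta)=\operatorname{exc}(\tilde G(\delta)),\qquad \tilde v_n(\lambda)=\sup_{\delta>0}V(\delta)\exp\{-n\delta^2/V(\delta)\}.$$

The construction parallels that of Section 2. Let $\hat M(t)=X(W_t)/n$ and $\eta_j=\beta w3^{-j}$. Start with $C_j=\mathbb T$ for $j\le0$, and let

$$C_j=\Big\{t\in C_{j-1}:\ \hat M(t)\ge\sup_{C_{j-1}}\hat M-2\eta_j\Big\}.$$

Define $\hat J$ by (4), now with

$$p_j(D)=12\Big(1+\frac{\operatorname{exc}(D)}w\Big)\exp\Big\{-\frac{n\eta_j^2}{256\beta\,(\operatorname{exc}(D)\wedge w)+6\eta_j}\Big\}, \tag{6}$$

and put $\tilde C=C_{\hat J}$. The assumptions are as follows.

(B1) $0<w\le1/4$ and $\beta\ge5$.

(B2) $\lambda$ is measurable and $1/4\le\lambda\le1$.

**Theorem 2.** *Assume* (B1).

(i) *The set $\tilde C$ is honest for every $n$.*

(ii) *There are $A$ and $K$, depending only on $\alpha$ and $\beta$, such that for all $n$, all $w$ and all $\lambda$ satisfying* (B2),

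$$E_{n,\lambda}\operatorname{exc}(\tilde C)\le K\,\tilde m_{n/A}(\lambda).$$

(iii) *With constants that may also depend on $w$, for all $n$ and all $\lambda$ satisfying* (B2),

$$K^{-1}\tilde v_{An}(\lambda)\le\tilde m^p_n(\lambda)\le E_{n,\lambda}\operatorname{exc}(\tilde C)\le K\,\tilde v_{n/A}(\lambda).$$

The constants in (ii) do not depend on $w$. The statement therefore covers both a fixed window, where cube-root asymptotics arise, and windows that shrink at an arbitrary speed. By (iii), for a fixed window $\tilde C$ is also optimal among pointwise honest sets.

## 4. The price of not knowing the intensity

We return to the maximizers of $\lambda$ itself and allow any $s>0$.

**Theorem 3.** *Assume* (A1). *There are positive constants $c$, $A$ and $n_0$, depending only on $\alpha,\beta,s,d$, for which the following statements hold when $n\ge n_0$.*

(i) *Some honest set $C$ satisfies $E_{n,\lambda}|C|\le2\,m^p_{n/(A\log n)}(\lambda)$ for all $\lambda$ obeying* (A2).

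(ii) *For every pointwise honest set $C$ there is a $\lambda$ obeying* (A2) *such that*

$$E_{n,\lambda}|C|\ge c\,n^{c/T}\,m^p_{n/T}(\lambda)\qquad\text{for all }1\le T\le c\log n.$$

(iii) *If $s>2$, statement* (ii) *holds with $m_{n/T}$ in place of $m^p_{n/T}$.*

Let $A_n$ be the infimum of all $T\ge1$ for which some honest set satisfies $E_{n,\lambda}|C|\le2m_{n/T}(\lambda)$ at every $\lambda$ obeying (A2). Define $A_n^p$ in the same way with pointwise honest sets and $m^p$. Theorems 1 and 3 determine the order of both quantities.

**Corollary 1.** *Under* (A1), *as $n\to\infty$,*

$$A_n\asymp\begin{cases}1,&s\le2,\\ \log n,&s>2,\end{cases}\qquad\qquad A_n^p\asymp\log n\quad\text{for every }s>0.$$

The factor 2 is not what causes the failure. If only a constant factor in the observation time is allowed, the loss in volume in Theorem 3(ii) and (iii) is a power of $n$.

The threshold has a geometric explanation. To locate a slightly higher peak among $N$ decoys, one needs information of order $\log N$, whereas a tailored competitor knows where that peak is. For $s\le2$, each decoy is flat enough to occupy a whole cell. Requirement (1) then obliges the competitor to retain most decoys, and its knowledge is of little use. For $s>2$, gradients can be estimated well enough to confine each decoy to a much smaller region. The competitor can then retain all decoys at negligible cost and use the higher peak to discard a broad, slightly lower one.

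## 5. Examples

Suppose first that $s\le2$, that (A1) and (A2) hold, and that $|G(\delta)|\asymp\delta^{d/\gamma}$ as $\delta\to0$. This is the case for finitely many highest peaks of order $\gamma\ge s$. Formula (5) and Theorem 1 give

$$m_n(\lambda)\asymp\begin{cases}n^{-d/(2s+d)},&\gamma=s,\\ (\log n/n)^{ds/(\gamma(2s+d))},&\gamma>s.\end{cases}$$

For Lipschitz intensities on the circle, the optimal length is thus of order $n^{-1/3}$ at a kink and $(\log n/n)^{1/6}$ at a quadratic peak. The logarithm can be removed in the first case and is unavoidable under (1) in the second. With $s=2$, the quadratic peak has length of order $n^{-1/5}$. On a flat top, $v_n(\lambda)\to|S|$, and hence $E_{n,\lambda}|\hat C|\le|S|+o(1)$.

For a fixed window, suppose that $M$ has a unique maximizer $t^*$ and that $\max M-M(t)\asymp|t-t^*|^\gamma$ near it, with $\gamma\ge1$. Then $\tilde v_n\asymp n^{-1/(2\gamma-1)}$. This gives the cube-root rate for $\gamma=2$ and the change-point rate $1/n$ for $\gamma=1$. The set $\tilde C$ attains both without knowing $\gamma$.

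The results have three limitations. The bounds that define the model are taken as known, as is usual for honest inference (Low, 1997). The constants have not been optimized, and no claim is made about performance in small samples. Finally, the intensities in Theorem 3(ii) and (iii) change with $n$, so these statements concern uniform optimality and not limits at a fixed intensity.

## 6. Theory

Below, $c$ and $K$ are positive constants that may change from line to line and do not depend on $n$, $\lambda$ or the factor $A$. We fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $[-1/4,1/4]^d$ and is supported in $(-1/2,1/2)^d$. Four standard facts are used.

*Likelihood ratios.* Let $\lambda>0$, $f=\lambda+\varphi\ge0$ and $\kappa=n\int\varphi^2/\lambda$. The ratio $L=dP_{n,f}/dP_{n,\lambda}$ has $E_{n,\lambda}L^2=e^\kappa$. Hence, for every event $R$,

$$P_{n,\lambda}(R)\ge P_{n,f}(R)-(e^\kappa-1)^{1/2},\qquad P_{n,\lambda}(R)\ge e^{-\kappa}P_{n,f}(R)^2. \tag{7}$$

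If $\varphi\ge0$, then also $E_{n,\lambda}L^{-1}=\exp(n\int\varphi^2/f)\le e^\kappa$. Ratios belonging to perturbations with disjoint supports are independent, and they multiply when the perturbations are added.

*Bernstein's inequality.* If $|\psi|\le B$ and $n\int\psi^2\lambda\le\sigma^2$, then $\int\psi\,dX$ deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(2\sigma^2+2Bx/3)\}$. By Doob's inequality, the bound for the count in an arc also holds for the largest deviation over its initial subarcs.

*Sums of bumps.* Suppose that the functions $u_i$ are supported in $(-1/2,1/2)^d$ and have $\|u_i\|_s\le B$. If the open cubes of side $\rho\le1$ centered at the points $x_i$ are disjoint, then $\|\rho^s\sum_iu_i((\cdot-x_i)/\rho)\|_s\le2B$.

*Interpolation.* Suppose that $|\varphi|\le Br^s$ on a cube of side $r$, and that the derivatives of order $\ell$ have Hölder constants at most $B$. Then the derivatives of order $k\le\ell$ are bounded on that cube by $KBr^{s-k}$, with $K=K(s,d)$.

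### 6.1. Two general lemmas

The first lemma handles the stopping rule (4). Probabilities refer to one fixed intensity.

**Lemma 1.** *Let $G_j$ be decreasing nonrandom sets and $C_j$ decreasing random sets, with $G_j=C_j=\mathbb T$ for $j\le0$. Let the $p_j$ be nonnegative increasing set functions for which $\hat J$ in* (4) *is finite. Suppose there are events $\mathcal E_j$ with $P(\mathcal E_j^c)\le p_j(G_{j-2})$ such that*

$$G_j\subseteq C_j\subseteq G_{j-1}\quad\text{on }\mathcal E_1\cap\dots\cap\mathcal E_j. \tag{8}$$

*Then $P(\bigcap_jG_j\subseteq C_{\hat J})\ge1-\alpha$. If moreover $\sum_{j=1}^Jp_j(G_{j-3})\le\alpha$, then every nonnegative increasing set function $\mu$ satisfies*

$$E\mu(C_{\hat J})\le\mu(G_{J-1})+\sum_{j=1}^J\mu(G_{j-2})\,p_j(G_{j-2}). \tag{9}$$

**Proof.** Let $J^*$ be the supremum of the $J$ with $\sum_{j=1}^Jp_j(G_{j-2})\le\alpha$. With probability at least $1-\alpha$, all $\mathcal E_j$ with $j\le J^*$ occur. In that case $p_j(C_{j-2})\ge p_j(G_{j-2})$ for $j\le J^*+1$. Therefore $\hat J\le J^*$ and $C_{\hat J}\supseteq G_{\hat J}$.

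For the second claim, suppose that $\mathcal E_1,\dots,\mathcal E_i$ occur, where $0\le i\le J$. Then $C_{j-2}\subseteq G_{j-3}$ for $j\le i$. Hence $\hat J\ge i$ and $C_{\hat J}\subseteq G_{i-1}$. Decomposing according to the first $j\le J$ at which $\mathcal E_j$ fails gives (9). □

The second lemma is the source of the lower bounds under simultaneous coverage.

**Lemma 2.** *Let $\lambda>0$, and let $\varphi_1,\dots,\varphi_N\ge0$ have disjoint supports and satisfy $n\int\varphi_i^2/\lambda\le\kappa$. Suppose that the events $R_1,\dots,R_N$ satisfy*

$$P_{n,\lambda+\sum_{i\in I}\varphi_i}\Big(\bigcap_{i\in I}R_i\Big)\ge1-\alpha\quad\text{for every }I\subseteq\{1,\dots,N\}.$$

*For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that $\kappa\le c_\varepsilon\log(e+N)$ implies*

$$\sum_iP_{n,\lambda}(R_i)\ge(1-\alpha-\varepsilon)N.$$

**Proof.** Write $P$ and $E$ for probability and expectation under $\lambda$, and let $L_i$ be the likelihood ratio of $\lambda+\varphi_i$. Put $\tau=\varepsilon/3$. First let $N$ be large, and take $c_\varepsilon\le1/12$, so that $e^\kappa\le N^{1/6}$.

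Choose $I$ by including each index independently with probability $q=N^{-2/3}$. The mixture has likelihood ratio $L=\prod_i(1-q+qL_i)$, and

$$\operatorname{Var}L\le(1+q^2e^\kappa)^N-1\le\exp(N^{-1/6})-1.$$

Let $F$ be the random set of indices for which $R_i$ fails. Averaging the hypothesis over $I$ yields

$$1-\alpha\le E\Big[L\prod_{i\in F}\frac{1-q}{1-q+qL_i}\Big]\le E\Big(1+q\sum_{i\in F}L_i\Big)^{-1}+(\operatorname{Var}L)^{1/2}.$$

By Markov's inequality, $\sum_iL_i^{-1}\le Ne^\kappa/\tau$ with probability at least $1-\tau$. If this holds and $\#F\ge\tau N$, the Cauchy–Schwarz inequality gives

$$q\sum_{i\in F}L_i\ge\frac{q(\tau N)^2}{Ne^\kappa/\tau}\ge\tau^3N^{1/6}.$$

Consequently there is $N_0(\varepsilon)$ such that $P(\#F<\tau N)\ge1-\alpha-2\tau$ for $N\ge N_0$. It follows that $E(N-\#F)\ge(1-\alpha-3\tau)N$.

For $N<N_0$, decrease $c_\varepsilon$ until $(e^\kappa-1)^{1/2}\le\varepsilon$, and apply (7) to each index separately. □

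### 6.2. The partitioning approach

For $s\le2$ and $\lambda\in H$, the gap function satisfies

$$g(x)\le2g(y)+a|x-y|^s. \tag{10}$$

This is immediate for $s\le1$. For $1<s\le2$, the Hölder condition on the gradient gives $g(y+u)+g(y-u)-2g(y)\le a|u|^s$, and we use $g(y-u)\ge0$. Inequality (10) is a form of the classical bound for nonnegative functions (Glaeser, 1963).

The next lemma turns cells near the top into flat tops.

**Lemma 3.** *Let $s\le2$, let $\lambda$ satisfy* (A2), *and let $\delta\in(0,1]$. Put $h=1/(2\lceil\delta^{-1/s}\rceil)$, and let $\mathcal Q$ be the family of grid cubes of side $h$ that meet $G(\delta)$. Then $\mathcal Q$ can be split into $2^d$ classes, and there are functions $\varphi_Q\ge0$ with $\int\varphi_Q^2\le K\delta^{2+d/s}$, with the following property.*

*Within a class the $\varphi_Q$ have disjoint supports. For any subfamily $I$ of a class, $f=\lambda+\sum_{Q\in I}\varphi_Q$ satisfies $\|f\|_s\le\beta_0(s,d)$ and is maximal at every point of $\bigcup_{Q\in I}Q$.*

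**Proof.** Classify the cubes by the parities of their grid coordinates. If $Q$ has center $x_Q$, put

$$\chi_Q=\chi\big((\cdot-x_Q)/(2h)\big),\qquad \varphi_Q=\chi_Q\,g.$$

The supports within a class are disjoint, and $\chi_Q=1$ on $Q$. Since

$$f=\max\lambda-\Big(1-\sum_{Q\in I}\chi_Q\Big)g,$$

every point of the selected cubes is a maximizer of $f$.

We have $\delta^{1/s}/4\le h\le\delta^{1/s}/2$. Inequality (10), applied with $\beta=1$, therefore shows that $g\le Kh^s$ on the cube of side $2h$ centered at $x_Q$. This gives the bound on $\int\varphi_Q^2$. By interpolation, the function $y\mapsto(2h)^{-s}\varphi_Q(x_Q+2hy)$, restricted to the unit cube centered at 0, has Hölder norm bounded by a constant depending only on $s$ and $d$. The bound on $\|f\|_s$ now follows from the fact on sums of bumps. □

**Proof of Theorem 1.** We apply Lemma 1 with $G_j=G(\eta_j)$. The index $\hat J$ is finite because $C_{j-2}$ always contains a cell of level $j$, so that $p_j(C_{j-2})\ge2e^{-z_j}\to2$.

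Let $\mathcal E_j$ be the event that $\hat\lambda(Q)$ is within $\eta_j$ of its mean for every cell $Q\subseteq G_{j-2}$ of level $j$. There are at most $|G_{j-2}|h_j^{-d}$ such cells. Since $2\beta+2\eta_j/3\le2a$, Bernstein's inequality gives $P(\mathcal E_j^c)\le p_j(G_{j-2})$.

We verify (8) by induction. Assume that $G_{j-1}\subseteq C_{j-1}\subseteq G_{j-2}$ and that $\mathcal E_j$ occurs. By (10), each cell $Q$ of level $j$ satisfies

$$\sup_Qg\le2\inf_Qg+\eta_j.$$

Considering a cell that contains a maximizer, we see that the largest $\hat\lambda(Q')$ within $C_{j-1}$ lies between $\max\lambda-2\eta_j$ and $\max\lambda+\eta_j$. A cell meeting $G_j$ has $\sup_Qg\le3\eta_j$. It therefore has $\hat\lambda(Q)\ge\max\lambda-4\eta_j$ and is retained. A retained cell has average gap at most $8\eta_j$, and so $\sup_Qg\le17\eta_j\le\eta_{j-1}$. This proves (8), and with it (i).

*Upper bound in* (ii). Let $\delta=\delta_{n/A}(\lambda)$. If $\delta=1$, then $v_{n/A}=1$ and there is nothing to prove. Otherwise, by (5),

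$$(n/A)\,x^{2+d/s}>\log\big(e+|G(x)|x^{-d/s}\big)\quad\text{for all }x>\delta.$$

For $x>1$ this follows from the case $x=1$. Let $J$ be the smallest integer with $\eta_{J-1}\le\delta$. For $1\le j\le J$ we may take $x=\eta_{j-3}$, which gives

$$z_j\ge cA\log\big(e+|G_{j-3}|h_j^{-d}\big).$$

In particular $z_j\ge2^{J-j}z_J\ge2^{J-j}cA$. For large $A$ we also obtain $|G_{j-3}|h_j^{-d}\le e^{z_j/4}$. Hence, for large $A$,

$$\sum_{j=1}^Jp_j(G_{j-3})\le2\sum_{j=1}^Je^{-3z_j/4}\le\alpha$$

and

$$\sum_{j=1}^J|G_{j-2}|\,p_j(G_{j-2})\le2\sum_{j=1}^Jh_j^de^{-z_j/2}\le\varepsilon h_J^d.$$

A cell of level $J$ that contains a maximizer lies in $G_J$. Thus $h_J^d\le|G_{J-1}|\le v_{n/A}$, and (9) gives the upper bound.

*Lower bound in* (ii). We may assume $\varepsilon<1$. Let $C$ be honest, and apply Lemma 3 with $\delta=\delta_{An}(\lambda)$. The number $N$ of cubes in $\mathcal Q$ satisfies $Nh^d\ge|G(\delta)|$. By (5) and (A2),

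$$n\int\varphi_Q^2/\lambda\le Kn\delta^{2+d/s}\le(K/A)\log(e+N).$$

Ignore the classes with fewer than $\varepsilon2^{-d-1}N$ members. Together they contain at most $\varepsilon N/2$ cubes. For each remaining class, of size $N'$, the quantity $\log(e+N')$ is at least a constant multiple of $\log(e+N)$, the constant depending on $\varepsilon$ and $d$.

For large $A$, Lemma 2 therefore applies to each remaining class, with $\varepsilon/2$ in place of $\varepsilon$ and $R_Q=\{Q\subseteq C\}$. Its coverage hypothesis follows from (1), Lemma 3 and (A1). We obtain

$$E_{n,\lambda}|C|\ge(1-\alpha-\varepsilon/2)(1-\varepsilon/2)Nh^d\ge(1-\alpha-\varepsilon)\,v_{An}(\lambda).$$

Finally, take $\varepsilon=1/8$ in (ii). Then $E_{n,\lambda}|\hat C|\le\frac98v_{n/A}\le\frac95m_{n/A^2}$, which proves (iii). □

### 6.3. The moving window approach

Distances are measured along the circle. If $t,t'\in D$, then

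$$\operatorname{exc}(D)\ge|t-t'|\wedge w. \tag{11}$$

Conversely, a set lying within distance $u$ of some point has $\operatorname{exc}(D)\le2u$. Under (B2), $M$ is 1-Lipschitz and $\tilde G(w)=\mathbb T$. It follows that

$$V(\delta)\wedge w\ge\delta\wedge w. \tag{12}$$

**Lemma 4.** *Assume* (B1) *and* (B2). *For $\delta>0$ write $V=V(\delta)$ and $y=n\delta^2/(V\wedge w)$. Then:*

(a) $\tilde m_n^p(\lambda)\ge(V\wedge w)e^{-16y}/16$.

(b) *There is an absolute constant $c>0$ such that $\tilde m_n(\lambda)\ge V/36$ whenever $V\ge36w$ and $y\le c\log(V/w)$.*

**Proof.** Since $V$ is constant for $\delta\ge w$, we may assume $\delta\le w$.

(a) Fix a maximizer $t^*$ of $M$, and let $t$ be a point of $\tilde G(\delta)$ farthest from it. By reflection we may assume $t=t^*+u$ with $V/2\le u\le1/2$. Put $u'=u\wedge w$, so that $u'\ge(V\wedge w)/2$. The arc

$$I=(t+w-u'/2,\ t+w]$$

lies in $W_t$. It meets no window that starts within distance $u'/2$ of $t^*$.

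Add $\theta1_I$ to $\lambda$, where $\theta\ge0$ is the smallest value at which a window starting at distance at least $u'/2$ from $t^*$ has mass $\max M$. Considering $W_t$ and using (12), we get $\theta\le2\delta/u'\le4$. The new intensity is at most 5. It has two busiest windows, one starting at $t^*$ and one at distance at least $u'/2$ from it.

Under the new intensity, a pointwise honest set contains both starting points with probability at least $1-2\alpha\ge1/2$. When it does, its size is at least $u'/2$ by (11). Moreover $\kappa\le2n\theta^2u'\le16y$. The second inequality in (7) proves (a).

(b) Choose a maximal family $t_1,\dots,t_N\in\tilde G(\delta)$ with mutual distances at least $4w$. Maximality implies $N\ge V/(9w)\ge4$.

Put $\varphi_i=\theta_i1_{W_{t_i}}$, where $\theta_i\le\delta/w\le1$ is the smallest nonnegative value at which some window $W_{x_i}$ with $|x_i-t_i|\le w$ reaches mass $\max M$. No window meets the supports of two of the $\varphi_i$. After any subfamily of them has been added, the corresponding $x_i$ are therefore all maximizers.

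We have $\kappa\le4y$. For small $c$, Lemma 2 applies with $\varepsilon=1/4$ and $R_i=\{x_i\in C\}$. It shows that an honest set contains on average at least $N/2$ of the $x_i$. Their windows are disjoint, so

$$E_{n,\lambda}\operatorname{exc}(C)\ge(N/2-1)w\ge Nw/4\ge V/36.\qquad\square$$

**Proof of Theorem 2.** Put $Z=\hat M-M$. We first show that, for a fixed nonempty set $D$ and any $0\le\lambda\le\beta$,

$$P\Big(\sup_{t,t'\in D}|Z(t)-Z(t')|>\eta_j\Big)\le p_j(D). \tag{13}$$

Write $x=\operatorname{exc}(D)$. If $x<w$, then by (11) the set $D$ lies in an arc of length $2x$. A difference $Z(t)-Z(t')$ is then composed of two centered counts, divided by $n$, over subarcs of this arc and of its translate by $w$.

If $x\ge w$, partition the circle into $\lfloor1/w\rfloor$ equal arcs, whose length lies in $[w,2w)$. Each window meets at most two of them. At most $3(1+x/w)$ arcs meet $\bigcup_{t\in D}W_t$, because such an arc and its two neighbors together contain a whole window from this union.

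In either case, the oscillation in (13) is at most $\eta_j$ provided that the centered counts, divided by $n$, over all initial subarcs of the arcs involved are at most $\eta_j/8$ in absolute value. The arcs have length at most $2(x\wedge w)$. The maximal form of Bernstein's inequality now gives (13).

Let $G_j=\tilde G(\eta_j)$, and let $\mathcal E_j$ be the event that $Z$ oscillates by at most $\eta_j$ on $G_{j-2}$. Suppose that $G_{j-1}\subseteq C_{j-1}\subseteq G_{j-2}$ and that $\mathcal E_j$ occurs. Then every point of $G_j$ is retained, and every retained point has gap at most $3\eta_j=\eta_{j-1}$. Thus (8) holds. The index $\hat J$ is finite because the exponent in (6) tends to zero. Lemma 1 proves (i).

Now assume (B2), and put $y(\delta)=(n/A)\delta^2/(V(\delta)\wedge w)$. Suppose that a number $m>0$ and constants $c_*>0$ and $K_*\ge1$ have the following property:

$$V(\delta)>K_*m\quad\Longrightarrow\quad y(\delta)\ge c_*\Big[1+\log\frac{V(\delta)}m+\log\Big(1+\frac{V(\delta)}w\Big)\Big]. \tag{14}$$

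We claim that, if $A$ exceeds a constant depending only on $c_*,\alpha,\beta$, then

$$E_{n,\lambda}\operatorname{exc}(\tilde C)\le(K_*+1)m. \tag{15}$$

Write $V_j=V(\eta_j)$, and let $J$ be the smallest integer $j\ge0$ with $V_{j-1}\le K_*m$. Such an integer exists, because (12) gives $y(\delta)\to0$ as $\delta\to0$. If $J=0$, then (15) is trivial.

For $1\le j\le J$, the conclusion of (14) holds for $y_j=y(\eta_{j-3})$. In addition,

$$\frac{y_j}{y_J}\ge9^{J-j}\frac{V_{J-3}}{V_{j-3}}\ge9^{J-j}\frac m{V_{j-3}}.$$

Taking logarithms and using $y_J\ge c_*$, we find

$$(J-j)\log9\le\log\frac{y_j}{c_*}+\log\frac{V_{j-3}}m\le\frac{2y_j}{c_*}.$$

Hence $y_j\ge c_*(J-j)$. By (12), the exponent in $p_j(G_{j-3})$ is at most $-cAy_j$, with $c$ depending only on $\beta$. Combining the two lower bounds on $y_j$, we obtain for large $A$

$$p_j(G_{j-3})\le\alpha\,2^{-(J-j+1)}\,m/V_{j-3}.$$

These bounds sum to at most $\alpha$, and (9) yields (15).

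To prove (ii), we check (14) for $m=\tilde m_{n/A}(\lambda)$, with absolute constants. This number is positive by Lemma 4(a), which also gives

$$\log(V/m)\le16y+\log16+\log(1\vee V/w).$$

If $V<36w$, this implies (14) once $K_*$ is large. If $V\ge36w$ and $K_*\ge36$, Lemma 4(b) forces $y>c\log(V/w)$. Together with the last display, this again implies (14).

For (iii), note that $V\wedge w\ge wV$. The lower bound then follows from Lemma 4(a). For the upper bound take $m=\tilde v_{n/A}(\lambda)$ and $K_*=e$. By the definition of $\tilde v$ we have $y\ge\log(V/m)$. Since $V\le1$, property (14) holds with $c_*$ depending only on $w$. □

### 6.4. The price of not knowing the intensity

For dyadic $r\le1$, let $\hat\lambda_r$ be the projection estimate that is a polynomial of degree at most $\ell$ on each grid cube of side $r$. In an orthonormal polynomial basis on the cube, its coefficients are the integrals of the basis functions against $X/n$.

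There is a constant $B=B(\beta,s,d)$ such that, for every $\lambda\in H$ and every such cube $Q$,

$$\sup_Q|\hat\lambda_r-\lambda|\le Br^s\quad\text{and, if }s>1,\quad\sup_Q|\nabla\hat\lambda_r-\nabla\lambda|\le Br^{s-1}, \tag{16}$$

except with probability $K\exp(-nr^{2s+d})$. Indeed, after rescaling $Q$ to the unit cube, Bernstein's inequality shows that each coefficient is within $Kr^s$ of its mean, except with probability $2\exp(-nr^{2s+d})$. The projection reproduces the Taylor polynomial of $\lambda$, which bounds the bias.

Call $Q$ *good* if (16) holds. Throughout this subsection $n$ is large.

**Proof of Theorem 3(i).** Let $r$ be the smallest dyadic number with $nr^{2s+d}\ge(d+3)\log n$. All cubes of side $r$ are good, except with probability at most $n^{-d-1}$. Let $C$ consist of the maximizers of all $f\in H$ with $\sup|f-\hat\lambda_r|\le Br^s$. This set is honest. When all cubes are good, it is contained in the compact set

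$$D=\{t:\ t\text{ maximizes some }f\in H\text{ with }\sup|f-\lambda|\le2Br^s\}.$$

Taking translates of $\lambda$ for $f$ shows that $D$ contains a cube of side $cr^{s\vee1}$. Hence $|D|\ge cn^{-d}$, and $E_{n,\lambda}|C|\le(1+K/n)|D|$.

We show that each $t\in D$ maximizes some $f_t\in H$ with

$$\int(f_t-\lambda)^2\le Kr^{2s+d}. \tag{17}$$

For $s\le2$ this follows from Lemma 3, because $g(t)\le4Br^s$.

Let $s>2$, take $f$ as in the definition of $D$, and put $\varphi=f-\lambda$. By interpolation, the first and second derivatives of $\varphi$ are bounded by $Kr^{s-1}$ and $Kr^{s-2}$. Since $f(x)\le f(t)$,

$$\lambda(x)-\lambda(t)\le\min\big\{Kr^s,\ -\nabla\varphi(t)\cdot(x-t)+Kr^{s-2}|x-t|^2\big\}.$$

Define

$$u(y)=\chi(y)\big(1-\|y\|_2^2/d\big). \tag{18}$$

With $\rho=Rr$ and $y=(x-t)/\rho$, put

$$f_t(x)=\lambda(x)+\chi(y)\,\nabla\varphi(t)\cdot(x-t)+\theta\rho^su(y).$$

For $|y|\le1/4$ we have

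$$f_t(x)-f_t(t)\le\big(Kr^{s-2}-\theta\rho^{s-2}/d\big)|x-t|^2.$$

Elsewhere,

$$f_t(x)-f_t(t)\le Kr^s+Kr^{s-1}\rho-\theta\rho^s/(16d).$$

Also $\|f_t-\lambda\|_s\le K(R^{1-s}+\theta)$. Choose first a small constant $\theta$ and then a large constant $R$. Both upper bounds on $f_t(x)-f_t(t)$ become nonpositive, and $f_t\in H$. Since $f_t-\lambda$ is of order $r^s$ and is supported on a cube of side $\rho$, (17) holds.

At observation time $n'=n/(A\log n)$, (17) gives $\kappa\le K/A$. For large $A$, (7) shows that every pointwise honest set contains each $t\in D$ with $P_{n',\lambda}$-probability at least $5/8$. Therefore $m^p_{n'}(\lambda)\ge5|D|/8$, which proves (i). □

**Proof of Theorem 3(ii) and (iii).** Both examples have the same form. Let $h$ be the smallest dyadic number with $nh^{2s+d}\ge\varepsilon\log n$. Starting from an intensity $\lambda_0\ge1/2$ with set of maximizers $S_0$, put

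$$\lambda_i=\lambda_0+c_0h^s\chi((\cdot-x_i)/h),\qquad i=1,\dots,N.$$

The $x_i$ will be maximizers of $\lambda_0$, the bumps will have disjoint supports, and $N\ge n^{c_1}$ with $c_1>0$ depending only on $s$ and $d$. The constant $c_0$ is taken small enough for (A2) to hold.

For small $\varepsilon$, each bump has $\kappa\le(\log N)/2$. The average of the $N$ likelihood ratios then has variance at most $N^{-1/2}$ under $\lambda_0$. Thus a pointwise honest set $C$ satisfies

$$N^{-1}\sum_iP_{n,\lambda_i}(t\in C)\ge3/4-N^{-1/4}\ge1/2\quad\text{for every }t\in S_0.$$

Integrating over $t$, we find an index $i$ with

$$E_{n,\lambda_i}|C|\ge|S_0|/2. \tag{19}$$

It remains to construct a small set tailored to $\lambda_i$ at observation time $n'=n/T$. Its basic element is the rule

$$\text{discard }t\text{ if }\ \hat\lambda_r(t)<\hat\lambda_r(x_i)-2Br^s. \tag{20}$$

Suppose that the cubes containing $t$ and $x_i$ are good. Under any intensity in $H$, rule (20) then keeps $t$ if $t$ is a maximizer. Under $\lambda_i$, it discards $t$ if the gap at $t$ is at least $5Br^s$.

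*Part* (ii). Take $\lambda_0\equiv1/2$, so that $|S_0|=1$, and let the $x_i$ be the centers of all grid cubes of side $h$. Apply (20) to every $t$, with the largest dyadic $r$ such that $5Br^s\le c_0h^s$. For each $t$, the probability that one of the two cubes is not good is at most

$$K\exp(-n'r^{2s+d})\le Kn^{-c/T}.$$

This is at most $\alpha$ when $T$ is below a small multiple of $\log n$, and the resulting set is then pointwise honest. Its expected volume under $\lambda_i$ is at most $h^d+Kn^{-c/T}$. Comparison with (19) proves (ii).

*Part* (iii). Let $s>2$, and let $\rho$ be a dyadic number within a factor 2 of $h^{(s-2)/(2s-2)}$. Partition $\mathbb T$ into blocks of side $\rho$, with centers $x_0,x_1,\dots,x_N$. With $u$ as in (18), define

$$u_0(y)=\chi(y)\Big(1-\frac1{2d}\sum_{l=1}^d\big(|y_l|-h/\rho\big)_+^s\Big),$$

$$\lambda_0(x)=\frac12+c_0\rho^s\Big[u_0\Big(\frac{x-x_0}\rho\Big)+\sum_{k=1}^Nu\Big(\frac{x-x_k}\rho\Big)\Big].$$

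The norm $\|u_0\|_s$ is bounded uniformly in $h/\rho$. Thus $\lambda_0$ has $N$ quadratic peaks and one flat top of side $2h$, all of the same height. In particular $|S_0|=(2h)^d$. The gap function of $\lambda_i$ is everywhere at least that of $\lambda_0$. On the block centered at $x_0$ it is at least $c_2(h+|t-x_0|)^s$, for a constant $c_2>0$.

The tailored set is the intersection of two sets. For the first, let $r_1$ be the smallest dyadic number with $n'r_1^{2s+d}\ge(d+3)\log n$. For $1\le T\le\log n$ we have $ch\le r_1\le h\log n$. Keep the points $t$ that satisfy

$$\hat\lambda_{r_1}(t)\ge\sup\hat\lambda_{r_1}-2Br_1^s\quad\text{and}\quad|\nabla\hat\lambda_{r_1}(t)|\le Br_1^{s-1}.$$

Under any intensity in $H$, all cubes of side $r_1$ are good except with probability $n^{-d-1}$, and then all maximizers are kept.

On this event, under $\lambda_i$, a kept point $t$ has gap at most $4Br_1^s$ and gradient at most $2Br_1^{s-1}$. Suppose that $t$ lies in a block $k\ge1$. As $r_1/\rho\to0$, the bound on the gap gives $|t-x_k|\le\rho/4$. In that region

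$$\nabla\lambda_0(t)=-2c_0\rho^{s-2}(t-x_k)/d,\qquad|\nabla\lambda_i(t)-\nabla\lambda_0(t)|\le Kh^{s-1}.$$

Hence $|t-x_k|\le Kr_1^{s-1}\rho^{2-s}$. The total volume kept in the blocks $k\ge1$ is therefore at most

$$K(r_1/\rho)^{d(s-1)}\le Kh^{ds/2}(\log n)^{d(s-1)}\le h^dn^{-c}. \tag{21}$$

The last step uses $s>2$.

The second set discards points only in the block centered at $x_0$. To such a point $t$ we apply (20) with the largest dyadic $r=r(t)$ for which

$$5Br^s\le c_2(h+|t-x_0|)^s.$$

Only values $r\ge ch$ occur. The points with $r(t)=r$ lie within distance $Kr$ of $x_0$, so they involve a bounded number of cubes of side $r$. Let $T$ be below a small multiple of $\log n$. Under any intensity in $H$, the probability that some cube used in these rules is not good is at most

$$K\sum_{r\ge ch}\exp(-n'r^{2s+d})\le Kn^{-c/T}\le\alpha/2,$$

where the sum is over dyadic $r$. The intersection of the two sets is thus honest.

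Under $\lambda_i$, the expected volume kept in the block centered at $x_0$ is at most

$$K\sum_{r\ge ch}r^d\exp(-n'r^{2s+d})\le Kh^dn^{-c/T}.$$

Adding (21) and the probability $n^{-d-1}\le h^d/n$ of the exceptional event, we obtain $m_{n/T}(\lambda_i)\le Kh^dn^{-c/T}$. Comparison with (19) proves (iii). □

**Proof of Corollary 1.** Theorem 1(iii) bounds $A_n$ for $s\le2$. Theorem 3(i) gives the upper bounds of order $\log n$, since $m^p\le m$. For the lower bounds, choose $c'\le c$ so small that $ce^{c/c'}>2$. Then the factor $cn^{c/T}$ in Theorem 3(ii) and (iii) exceeds 2 for all $T\le c'\log n$. □
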